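# How far Olech's growth condition can be relaxed in optimal problems with vector valued cost

Claude

*Autonomous unpublished manuscript*

## Introduction

We study the existence of optimal solutions of a control system

$$\dot y=f(t,y,u),\qquad u\in U(t,y), \tag{0.1}$$

where $t$ ranges over a compact interval $J_o$, $y$ over $Y=R^n$, and $u$ over a Euclidean space. A solution $\omega=(J,y,u)$ consists of a compact interval $J\subset J_o$, an absolutely continuous $y$ and a measurable $u$. They must satisfy (0.1) a.e. in $J$ and have a finite cost

$$I(\omega)=\int_J g(t,y(t),u(t))\,dt. \tag{0.2}$$

The cost lies in a Euclidean space $X\ne\{0\}$, ordered by a closed convex cone $C$ which spans $X$ and contains no line. A member of a class $\Omega$ of solutions is *optimal* if its cost is a minimal point of $I(\Omega)$.

Olech [8] proved that optimal solutions exist when the trajectories stay in a fixed ball, under regularity, convexity and local growth hypotheses recalled in Section 2. If the trajectories are only required to meet a fixed ball, he adds one of two conditions, (A) or (B). Condition (A) bounds a scalarization of $g$ from below, uniformly in $y$. Condition (B) does not, and in this respect it goes beyond the earlier theory of Cesari [5].

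To state (B), let $S$ be the unit sphere of $Y$, and fix $c\in X$ with $\langle c,\cdot\rangle<0$ on $C\setminus\{0\}$. Suppose that for $d\in S$ and $0<\eta\le\eta_o<1$ there are nonnegative integrable $\varphi_{d,\eta},\psi_{d,\eta}$ such that

$$\langle d,f(t,y,u)\rangle+\eta\langle c,g(t,y,u)\rangle\le\varphi_{d,\eta}(t)+|y|\,\psi_{d,\eta}(t)\quad\text{for }u\in U(t,y), \tag{0.3}$$

$$\int_{J_o}\psi_{d,\eta}(t)\,dt\le m(\eta)\quad\text{for each }d\in S. \tag{0.4}$$

Condition (B) asks for this with a *constant* $m$ (see (2.6) of [8]). Rockafellar's later growth condition for scalar costs [9],

$$H(t,y,p)\le\mu(t,p)+|y|\big(a(t)+b(t)|p|\big),$$

corresponds to $\psi_{d,\eta}=b+\eta a$, so $m$ is bounded there too.

We ask how fast $m(\eta)$ may tend to infinity as $\eta\to0$. The answer depends on the dimension of the state space. Let $\sigma$ be the invariant probability measure on $S$, and put

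$$s=\log\frac1\eta,\qquad \kappa_1=1,\qquad \kappa_n=\int_S\langle d,e\rangle_+\,d\sigma(d)=\frac{\Gamma(\frac n2)}{2\sqrt\pi\,\Gamma(\frac{n+1}2)}\quad(n\ge2,\ e\in S).$$

Thus $\kappa_2=1/\pi$ and $\kappa_3=1/4$. Keeping Olech's other hypotheses, we prove the following.

If $n=1$ and $m$ is nonincreasing, then (0.3) and (0.4) for small $\eta$ guarantee existence if and only if

$$\int_0^{\eta_o}\exp\big(-m(\eta)/\kappa_n\big)\,\frac{d\eta}{\eta^2}=\infty. \tag{0.5}$$

For $n\ge2$ the same test is exact when (0.4) is assumed only in the mean over $d$.

If $n\ge 2$ and (0.4) holds for every $d$, more growth is allowed. The function

$$m(\eta)=\kappa_n\log\frac1\eta+a\Big(\log\frac1\eta\Big)^{1/3} \tag{0.6}$$

guarantees existence whenever $a<a_n=\frac12(\kappa_n/n^2)^{1/3}$. **For $2\le n\le5$ existence can fail once $a$ is a large enough constant.** For $n\ge6$ it can fail once the exponent $1/3$ is replaced by any number greater than $1-4/n$, with $a>0$.

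Hence $\kappa_n$ is the best constant in every dimension, and $1/3$ is the best exponent for $2\le n\le6$. We do not determine the best exponent for $n\ge7$, nor the best value of $a$. The counterexamples are Lagrange problems with one free end point and a $C^\infty$ integrand, strictly convex and superlinear in the velocity.

The dimension enters because in (0.4) the direction is chosen before the integration in time. A trajectory can therefore spread its growth over all directions by turning as it escapes. Constructing such a trajectory is related to the approximation of a ball by zonotopes, studied by Bourgain, Lindenstrauss and Milman [3], and to the approximation of measures by curves in [6]. We need bounds for all directions and all initial arcs of one curve. We obtain them by modifying the self-repelling dynamics of Benaïm and Gauthier [2], whose Gaussian invariant measure has a precedent in [10].

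Section 1 treats an extremal problem for arcs leaving the origin. Its lower bounds give the existence theorem of Section 2, and its constructions give the counterexamples of Section 3.

## 1. The lemma on arcs leaving the origin.

Write $\kappa=\kappa_n$. By a *pair* $(w,\lambda)$ we mean an absolutely continuous $w:[0,1]\to Y$ vanishing at $t=0$ and nowhere else, together with an integrable $\lambda\ge0$. Put

$$F(d,\eta)=\int_0^1\frac{(\langle d,\dot w\rangle-\eta\lambda)_+}{|w|}\,dt. \tag{1.1}$$

This is unchanged when $w$ and $\lambda$ are multiplied by the same positive constant. Let $\bar F(\eta)$ be the $\sigma$-mean of $F(\cdot,\eta)$ if $n\ge2$, and the larger of its two values if $n=1$. Call the pair *smooth* if $w,\lambda$ are $C^\infty$ on $(0,1]$, $|\dot w|\le1$, and $\lambda(t)\to\infty$ as $t\to0$.

Throughout, $\alpha$ denotes an exponent such that

$$\alpha=\tfrac13\quad(2\le n\le5),\qquad 1-\tfrac4n<\alpha<1\quad(n\ge6). \tag{1.2}$$

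**Lemma.**

$1^\circ$ *Every pair satisfies $\int_0^\infty\eta^{-2}\exp(-\bar F(\eta)/\kappa)\,d\eta<\infty$.*

$2^\circ$ *If $n\ge2$, every pair satisfies*

$$\limsup_{\eta\to0}\ s^{-1/3}\Big(\sup_{d\in S}F(d,\eta)-\kappa s\Big)\ge a_n.$$

$3^\circ$ *If $m:(0,\eta_o]\to R$ is nonincreasing and the integral in (0.5) converges, there is a smooth pair with $\bar F(\eta)\le m(\eta)$ for all small $\eta$.*

$4^\circ$ *If $n\ge2$, there are $A=A(n,\alpha)$ and a smooth pair with $F(d,\eta)\le\kappa s+As^\alpha$ for all $d\in S$ and all small $\eta$.*

Two propositions prepare the proof. The first is a scalar inequality, akin to Carleson's form of Carleman's inequality [4].

**Proposition 1.** *Let $r$ be absolutely continuous on $[0,1]$ and positive on $(0,1]$, with $r(0)=0$ and $r(1)=1$. Let $\lambda\ge0$ be integrable, and put $\Phi(\eta)=\int_0^1(\dot r-\eta\lambda)_+\,r^{-1}dt$. Then*

$$\int_0^\infty e^{-\Phi(\eta)}\,\frac{d\eta}{\eta^2}\le 6\int_0^1\lambda\,dt.$$

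**Proof.** Put $v=(\dot r)_+$, $q=\min(v,\eta\lambda)$ and $\rho(\eta)=\int_0^1q^2/v\,dt$, with $0/0=0$. Where $v,\lambda>0$,

$$\int_0^\infty\frac{q^2}{v}\,\frac{d\eta}{\eta^2}=\int_0^{v/\lambda}\frac{\lambda^2}{v}\,d\eta+\int_{v/\lambda}^\infty\frac{v}{\eta^2}\,d\eta=2\lambda.$$

Hence $\int_0^\infty\rho(\eta)\eta^{-2}d\eta\le2\int\lambda$, and it suffices to show that

$$e^{-\Phi(\eta)-1}\le\rho(\eta). \tag{1.3}$$

This is clear if $\rho(\eta)\ge1$. Otherwise take $\rho(\eta)<b<1$, and let $t_b$ be the last time at which $r=b$. Since $q/r\le q^2/(2bv)+bv/(2r^2)$,

$$\frac{(\dot r-\eta\lambda)_+}{r}=\frac{v-q}{r}\ge v\Big(\frac1r-\frac b{2r^2}\Big)-\frac{q^2}{2bv}.$$

On $[t_b,1]$ the bracket is positive, so the factor $v$ in front of it may be replaced by $\dot r$. Integration gives

$$\Phi(\eta)\ge\log\frac1b-\frac{1-b}2-\frac{\rho(\eta)}{2b}\ge\log\frac1b-1.$$

Letting $b$ decrease to $\rho(\eta)$ we obtain (1.3). ∎

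The second proposition supplies well distributed curves on the sphere. In the rest of this section, $\lesssim$ denotes inequality up to a factor depending only on $n$, $\alpha$ and $\varepsilon$.

**Proposition 2.** *Let $n\ge2$, $0<\varepsilon<1/4$, and let $N\ge2$ be an integer. Put $B_N=1$ if $n\le5$ and $B_N=N^{(n-6)/2+2\varepsilon}$ if $n\ge6$. For each $T>0$ there is an absolutely continuous $x:[0,T]\to S$ such that*

$$\int_0^T|\dot x|^{2n}dt\lesssim T,\qquad \int_0^\tau\big(\langle d,x(t)\rangle_+-\kappa\big)\,dt\lesssim B_N+\frac{\tau}{N^2} \tag{1.4}$$

*for all $d\in S$ and $0\le\tau\le T$.*

**Proof.** We use the following facts on spherical harmonics [7, Ch. 3]. The harmonics of degree $k\ge1$ form an eigenspace of $-\Delta_S$, with eigenvalue $k(k+n-2)$ and dimension $\lesssim k^{n-2}$. For an orthonormal basis $\{Z_j\}$ of this space in $L^2(\sigma)$, rotation invariance gives, at every point of $S$,

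$$\sum Z_j^2\lesssim k^{n-2},\qquad\sum|\nabla Z_j|^2\lesssim k^n. \tag{1.5}$$

The operator with kernel $\langle d,x\rangle_+$ acts on this space as a scalar. The scalar is $1/(2n)$ for $k=1$ and zero for odd $k>1$. For even $k$ its modulus is

$$\frac{\Gamma(\frac n2)\,\Gamma(\frac{k-1}2)}{4\pi\,\Gamma(\frac{k+n+1}2)}\lesssim k^{-(n+2)/2}.$$

We first replace this kernel by a polynomial. Let $W$ be the Jackson kernel,

$$W(\cos\vartheta)=\text{const}\cdot\Big(\frac{\sin(N\vartheta/2)}{\sin(\vartheta/2)}\Big)^{2n},\qquad \int_S W(\langle x,x'\rangle)\,d\sigma(x')=1.$$

It is a nonnegative polynomial of degree less than $nN$. The normalizing constant is $\lesssim N^{-n-1}$, so the mean of $\vartheta^2$ with respect to $W\,d\sigma$ is

$$\lesssim N^{-n-1}\int_0^\pi\min(N,1/\vartheta)^{2n}\,\vartheta^n\,d\vartheta\lesssim N^{-2}.$$

The barycenter of $W(\langle x,\cdot\rangle)\,d\sigma$ is a multiple of $x$, and therefore differs from $x$ by $\lesssim N^{-2}$. Put

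$$q(d,x)=\int_S\langle d,x'\rangle_+W(\langle x,x'\rangle)\,d\sigma(x').$$

Jensen's inequality yields

$$\langle d,x\rangle_+-q(d,x)\lesssim N^{-2}. \tag{1.6}$$

Now let $Z_1,\dots,Z_l$ be a real orthonormal basis of the harmonics of degrees $1,\dots,nN$, where $Z_j$ has degree $k_j$ and eigenvalue $\Lambda_j$. Convolution with $W$ is a contraction of $L^2(\sigma)$, so

$$q(d,x)=\kappa+\sum_j\mu_jZ_j(d)Z_j(x),\qquad|\mu_j|\lesssim k_j^{-(n+2)/2}. \tag{1.7}$$

Next we introduce variables $z\in R^l$ which will record the accumulated error. Put $\nu_j=k_j^{-(n+1)/2-\varepsilon}$. By (1.5),

$$\sum_j\nu_j^2|\nabla Z_j(x)|^2\lesssim1. \tag{1.8}$$

Define

$$G_z(d)=\sum_j\frac{\mu_j}{\nu_j\Lambda_j}\,z_jZ_j(d),\qquad\|z\|_*=\max_{d\in S}|G_z(d)|.$$

Let $z$ be a standard Gaussian vector, and consider the part of $G_z$ with $2^i\le k_j<2^{i+1}$. By (1.5) and (1.7) its variance at each point is $\lesssim2^{i(n-6+2\varepsilon)}$. By Bernstein's inequality, its maximum modulus is at most twice that on a fixed net of $\lesssim2^{i(n-1)}$ points. The usual bound for the maximum of finitely many Gaussian variables shows that its expected maximum modulus is

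$$\lesssim\sqrt{i+1}\;2^{i((n-6)/2+\varepsilon)}\lesssim 2^{i((n-6)/2+2\varepsilon)}.$$

Summing over $2^i\le nN$, we find $B\lesssim B_N$ with $\mathbf E\|z\|_*\le B$. By the Schwarz inequality and the same variance bounds, we may also assume that $\|z\|_*\le B|z|$ for all $z$.

Put $\theta(z)=(1-\|z\|_*/(2B))_+$. Then $0\le\theta\le1$, $\theta$ has Lipschitz constant at most $1/2$, and $\mathbf E\theta^{2n}\ge(\mathbf E\theta)^{2n}\ge4^{-n}$. Let $\rho(z)$ be the standard Gaussian density multiplied by $\theta^{2n}/\mathbf E\theta^{2n}$, and let $P=\sigma\otimes\rho\,dz$. On $S\times\{\theta>0\}$ consider the system

$$\dot x=-\sum_j\nu_j\frac{\partial_j\rho(z)}{\rho(z)}\nabla Z_j(x),\qquad\dot z_j=-\nu_j\Lambda_jZ_j(x). \tag{1.9}$$

Without the factor $\theta^{2n}$ this is the noiseless system of [2], up to scaling. The factor serves to confine $z$ for all time.

Denote the right-hand side of (1.9) by $V=(V_x,V_z)$, and set $V=0$ where it is undefined. The component $V_z$ is bounded. Since $\partial_j\rho/\rho=-z_j+2n\,\partial_j\theta/\theta$, (1.8) gives

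$$|V_x|\lesssim\Big|\sum_j\nu_jz_j\nabla Z_j(x)\Big|+\frac1{\theta(z)}.$$

By (1.8) the first term has a bounded Gaussian moment of order $2n$. The $2n$-th power of the second is cancelled by the factor $\theta^{2n}$ in $\rho$. Thus

$$\int|V_x|^{2n}dP\lesssim1. \tag{1.10}$$

For $\Psi\in C_c^\infty(R^{n+l})$, integration by parts on $S$ gives

$$\int\langle\nabla\Psi,V\rangle\,dP=-\sum_j\nu_j\Lambda_j\iint Z_j\,\partial_j(\rho\Psi)\,dz\,d\sigma=0.$$

We now apply the superposition principle [1, Theorem 8.2.1] in its stationary form. Suppose that a probability measure $P$ on a Euclidean space and a Borel field $V\in L^2(P)$ satisfy $\operatorname{div}(VP)=0$ in the sense of distributions. Then there is a random absolutely continuous integral curve of $V$ on $[0,T]$ whose value at each time has law $P$.

Almost every such curve $(x(t),z(t))$ lies in the closed set $S\times\{\|z\|_*\le2B\}$ at rational times, and hence at all times. By (1.10) one of these curves satisfies the first inequality of (1.4). Along it, (1.7) and (1.9) give

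$$\int_0^\tau\big(q(d,x(t))-\kappa\big)\,dt=G_{z(0)}(d)-G_{z(\tau)}(d)\le4B.$$

Together with (1.6), this is the second inequality of (1.4). ∎

**Proof of the lemma.** In $1^\circ$ and $2^\circ$ we put $r=|w|$ and normalize so that $r(1)=1$.

*Proof of $1^\circ$.* If $n=1$, then $\langle d,\dot w\rangle=\dot r$ for one of the two values of $d$, and Proposition 1 applies. If $n\ge2$, then

$$\int_S(\langle d,\dot w\rangle-\eta\lambda)_+\,d\sigma\ge(\kappa|\dot w|-\eta\lambda)_+\ge\kappa\,(\dot r-\eta\lambda/\kappa)_+,$$

and we apply Proposition 1 to $r$ and $\lambda/\kappa$.

*Proof of $2^\circ$.* Suppose that $a>0$ and that $F(d,\eta)\le\kappa s+as^{1/3}$ for all $d$ and all $s\ge s_1>0$. We must show that $a\ge a_n$. For $t>0$ put

$$\rho(t)=\min_{[t,1]}r,\qquad D(d,t)=\int_t^1\frac{\langle d,\dot w\rangle_+}{r},\qquad M(t)=\int_t^1\frac{|\dot w|}r,\qquad V(t)=\int_t^1\frac{\dot w}r.$$

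Then $M(t)\ge\log(1/\rho(t))$, and

$$\int_SD(d,t)\,d\sigma=\kappa M(t),\qquad\int_S D(d,t)\,d\;d\sigma(d)=\frac{V(t)}{2n}. \tag{1.11}$$

Fix a large $b$, and let $t_b$ be the last time at which $r=e^{-b}$. For $t\in[t_b,1]$ we have

$$D(d,t)\le F(d,\eta)+\frac{\eta}{\rho(t)}\int_0^1\lambda.$$

Taking $\eta=e^{-s_1}\rho(t)$, we get

$$\kappa\log\frac1{\rho(t)}+E-D(d,t)\ge0,\qquad\text{where }E=a(b+s_1)^{1/3}+\kappa s_1+\int_0^1\lambda. \tag{1.12}$$

The left-hand side of (1.12) is a nonnegative function of $d$, and its mean is at most $E$. So its first moment, which is $-V(t)/(2n)$, has norm at most $E$. Its mean is also nonnegative at $t=t_b$. These two facts give

$$|V(t)|\le2nE\quad(t_b\le t\le1),\qquad M(t_b)\le b+E/\kappa. \tag{1.13}$$

The direction $\hat w=w/r$ satisfies $|\dot{\hat w}|^2=(|\dot w|-\dot r)(|\dot w|+\dot r)/r^2$. By the Schwarz inequality and (1.13),

$$\Big(\int_{t_b}^1|\dot{\hat w}|\Big)^2\le\big(M(t_b)-b\big)\big(M(t_b)+b\big)\le\frac E\kappa\Big(2b+\frac E\kappa\Big).$$

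On the other hand $\dot r/r=-\langle\hat w,\dot V\rangle$. Integrating by parts,

$$b=\langle\hat w(t_b),V(t_b)\rangle+\int_{t_b}^1\langle\dot{\hat w},V\rangle\le2nE\Big(1+\sqrt{\tfrac E\kappa\big(2b+\tfrac E\kappa\big)}\Big).$$

Divide by $b$ and let $b\to\infty$. The result is $1\le2n\,a^{3/2}\sqrt{2/\kappa}$, that is, $a\ge a_n$.

*Proof of $3^\circ$.* Put $\mu=m/\kappa$ and $t_k=\exp(-\mu(2^{-k}))$, for all $k$ with $2^{1-k}\le\eta_o$. Monotonicity gives

$$\int_{2^{-k}}^{2^{1-k}}e^{-\mu(\eta)}\eta^{-2}d\eta\ge2^{k-1}t_k,$$

so $\sum2^kt_k<\infty$. Choose a smooth $h:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Fix $e\in S$ and put

$$w(t)=te,\qquad\lambda(t)=\sum_k2^{k+1}h(t/t_k). \tag{1.14}$$

The sum is locally finite for $t>0$, and this is a smooth pair. If $2^{-k-1}<\eta\le2^{-k}$ and $t\le\exp(-\mu(\eta))$, then $t\le t_k$, and hence $\eta\lambda(t)>1$. Therefore $F(d,\eta)\le\langle d,e\rangle_+\,\mu(\eta)$ for small $\eta$, which gives $\bar F\le m$.

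*Proof of $4^\circ$.* Put $\beta=\min(1/3,2/n)$. For $b=1,2,4,\dots$ let $v=b^{-\beta}$ and $N=\lceil1/v\rceil+1$. If $n\ge 6$, then $B_N/v\lesssim b^{1-4/n+4\varepsilon/n}$. So by (1.2) we may fix $\varepsilon$ such that, in all cases,

$$B_N/v\lesssim b^\alpha,\qquad b/N^2\le bv^2\le b^\alpha. \tag{1.15}$$

We define a curve $\gamma:[0,\infty)\to S$, constant on $[0,1]$, successively on the intervals $[b,2b]$. Take $x$ from Proposition 2 with $T=bv$. During the first $1/v$ units of the interval, let $\gamma$ move at constant speed along a shortest arc from $\gamma(b)$ to $x(0)$. Afterwards put $\gamma(\xi)=x(v(\xi-b)-1)$.

Then $\int_b^{2b}|\dot\gamma|^{2n}\lesssim bv^{2n}\le b^{-1/3}$, and Hölder's inequality gives $\int_b^{2b}|\dot\gamma|^2\lesssim bv^2$. The integral of $\langle d,\gamma\rangle_+-\kappa$ over any initial part of $[b,2b]$ is $\lesssim B_N/v+b/N^2$. Summing and using (1.15), we obtain, for every real $b\ge1$ and every $d\in S$,

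$$\int_0^b(\langle d,\gamma\rangle_+-\kappa)\lesssim b^\alpha,\qquad\int_0^b|\dot\gamma|^2\lesssim b^\alpha,\qquad\int_0^\infty|\dot\gamma|^{2n}<\infty. \tag{1.16}$$

We may assume that $\gamma$ is $C^\infty$. Indeed, mollification and projection onto $S$ approximate it with error less than $2^{-j}$ in $W^{1,2n}(j,j+1)$ for every $j$, and such errors preserve (1.16).

Write $t=e^{-\xi}$ and define

$$w(t)=\int_0^t\gamma\Big(\log\frac1\tau\Big)d\tau=t\int_0^\infty e^{-\zeta}\gamma(\xi+\zeta)\,d\zeta,\qquad\lambda(t)=\frac{e^\xi}{(1+\xi)^2}.$$

Since $\gamma$ takes values in $S$,

$$\langle\gamma(\xi),\gamma(\xi+\zeta)\rangle=1-\tfrac12|\gamma(\xi+\zeta)-\gamma(\xi)|^2\ge1-\frac\zeta2\int_\xi^{\xi+\zeta}|\dot\gamma|^2.$$

It follows that

$$|w(t)|\ge t\,(1-\delta(\xi)),\qquad\text{where }\delta(\xi)=\frac12\int_0^\infty(1+\zeta)e^{-\zeta}|\dot\gamma(\xi+\zeta)|^2d\zeta.$$

The last part of (1.16) and Hölder's inequality show that $\delta(\xi)\to0$ as $\xi\to\infty$. Replacing $\gamma$ by a fixed translate, which preserves (1.16), we may assume $\delta\le1/2$ everywhere. Then $(w,\lambda)$ is a smooth pair. The second part of (1.16) gives $\int_0^b\delta\lesssim b^\alpha$.

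If $s$ is large, then $\eta\lambda\ge1$ for $\xi\ge b:=s+3\log s$. Hence

$$F(d,\eta)\le\int_0^b\frac{\langle d,\gamma\rangle_+}{1-\delta}\,d\xi\le\int_0^b\big(\langle d,\gamma\rangle_++2\delta\big)\,d\xi\le\kappa s+As^\alpha,$$

with $A$ independent of $d$ and $\eta$. ∎

**Remark 1.** The exponent $1/3$ comes from balancing two losses. Turning at rate $v$ per unit of $\log|w|$ wastes an amount of order $v^2s$ of logarithmic length. It also leaves an imbalance between directions of order at least $1/v$. Proposition 2 shows that for $n\le5$ the need to cover the whole sphere causes no larger loss.

## 2. An existence theorem for control systems.

We keep the hypotheses of [8, Theorem 3].

**Assumption 1.** The maps $f,g$ are measurable in $t$ and continuous in $(y,u)$, and $U$ has a closed graph. The sets

$$Q(t,y)=\{(x,f(t,y,u)) : x\in g(t,y,u)+C,\ u\in U(t,y)\}$$

are convex, and $Q(t,\cdot)$ has a closed graph for each $t$. Whenever $\langle c',\cdot\rangle<0$ on $C\setminus\{0\}$, $d'\in Y$ and $r>0$, the expression $\langle d',f\rangle+\langle c',g\rangle$ is bounded above by an integrable function of $t$ for $|y|\le r$, $u\in U(t,y)$.

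A nonempty class $\Omega$ of solutions is *admissible* if it has the following two properties.

(i) A solution $(J,y,u)$ belongs to $\Omega$ whenever there are $(J_k,y_k,u_k)\in\Omega$ such that the end points of $J_k$ converge to those of $J$ and $y_k\to y$ uniformly. Here trajectories are extended to $J_o$ by their end values.

(ii) All trajectories of $\Omega$ meet one fixed ball.

We use Olech's result in the following form.

(O) *Under Assumption 1, if all trajectories of an admissible class stay in one ball, then for each $\bar\omega$ in the class there is an optimal $\omega^*$ with $I(\omega^*)\le I(\bar\omega)$.*

This is Theorem 3 of [8], together with the inequality $I(\omega^*)\le I(\bar\omega)$. The inequality comes from the proof given there, which verifies the hypothesis of the Kuratowski–Zorn lemma.

For $n\ge2$ we also consider the following weakening of (0.4):

$$\int_S\Big(\int_{J_o}\psi_{d,\eta}\,dt\Big)d\sigma(d)\le m(\eta). \tag{2.1}$$

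The outer integral is an upper integral if necessary. For $n=1$ we agree that (2.1) means (0.4).

**Theorem 1.** *Suppose that Assumption 1 and (0.3) hold, together with one of the following conditions.*

(C) *Inequality (2.1) holds with a measurable $m$ satisfying (0.5).*

(D) *$n\ge2$, and (0.4) holds with $m(\eta)=\kappa_ns+as^{1/3}$ for some $a<a_n$.*

*Then for every admissible $\Omega$ and every $\bar\omega\in\Omega$ there is an optimal $\omega^*\in\Omega$ with $I(\omega^*)\le I(\bar\omega)$.*

The next proposition connects the theorem with the lemma.

**Proposition 3.** *Assume (0.3). Suppose that solutions $\omega_k=(J_k,y_k,u_k)$ meet a fixed ball, that $-\langle c,I(\omega_k)\rangle$ is bounded above, and that $R_k=\max|y_k|\to\infty$. Then there is a pair such that*

$$F(d,\eta)\le\int_{J_o}\psi_{d,\eta}\,dt\quad\text{for all }d\in S,\ 0<\eta\le\eta_o. \tag{2.2}$$

**Proof.** We may assume $R_k\ge1$. Extend $y_k$ by its end values, and extend $\ell_k=-\langle c,g(t,y_k,u_k)\rangle$ by zero. Put $w_k=y_k/R_k$ and $\lambda_k=|\ell_k|/R_k$.

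Add (0.3) for $d$ and $-d$ with $\eta=\eta_o$. This bounds $-\ell_k/R_k$ above by an integrable function independent of $k$. As $\int\ell_k$ is bounded above, it follows that $\Lambda=\sup_k\int\lambda_k$ is finite. Moreover,

$$\langle d,\dot w_k\rangle-\eta\lambda_k\le\varphi_{d,\eta}/R_k+|w_k|\psi_{d,\eta}\quad\text{a.e. in }J_o. \tag{2.3}$$

Let $d$ run through an orthonormal basis and its negatives. For each $\eta\le\eta_o$ we obtain an integrable $\theta_\eta$ such that

$$\int_E|\dot w_k|\le n\eta\Lambda+\int_E\theta_\eta$$

for all $k$ and all measurable $E\subset J_o$. Hence $\{\dot w_k\}$ is uniformly integrable.

Pass to a subsequence such that $w_k\to w$ uniformly, $\dot w_k\to\dot w$ weakly in $L^1$, and $\lambda_k\,dt$ converges weakly* to a finite measure $\nu\ge0$. By (2.3),

$$\big(\langle d,\dot w\rangle-|w|\psi_{d,\eta}\big)\,dt\le\eta\,\nu$$

as measures. Let $\lambda$ be the density of the absolutely continuous part of $\nu$. Then for each $d$ and $\eta$,

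$$(\langle d,\dot w\rangle-\eta\lambda)_+\le|w|\psi_{d,\eta}\quad\text{a.e. in }J_o. \tag{2.4}$$

Now $\min|w|=0$ and $\max|w|=1$. Choose $t_1$ with $|w(t_1)|=1$, and let $t_o$ be a zero of $w$ nearest to $t_1$. Substitute $t=t_o+(t_1-t_o)\tau$. The functions $\operatorname{sign}(t_1-t_o)\,w(t)$ and $|t_1-t_o|\,\lambda(t)$ of $\tau\in[0,1]$ form a pair. Its integral (1.1) equals the integral of $(\langle d,\dot w\rangle-\eta\lambda)_+/|w|$ over the interval between $t_o$ and $t_1$. Thus (2.4) gives (2.2). ∎

**Proof of Theorem 1.** Let $\Omega_o=\{\omega\in\Omega:I(\omega)\le I(\bar\omega)\}$. On this class $-\langle c,I\rangle$ is bounded above. If its trajectories were not uniformly bounded, Proposition 3 would give a pair contradicting $1^\circ$ in case (C), or $2^\circ$ in case (D). So they stay in some closed ball.

The members of $\Omega$ which stay in that ball form an admissible class. By (O) this class has an optimal element $\omega^*\in\Omega_o$. Any $\omega\in\Omega$ with $I(\omega)\le I(\omega^*)$ belongs to $\Omega_o$, and so stays in the same ball. Hence $\omega^*$ is optimal in $\Omega$. ∎

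## 3. Nonexistence theorems: the Lagrange problem.

Let $X$, $C$ and $c$ be arbitrary, subject to the conditions of the Introduction. Choose $x_o\in C$ with $\langle c,x_o\rangle=-1$. Consider the problem

$$J_o=[0,1],\qquad f(t,y,u)=u,\qquad U\equiv Y,\qquad g(t,y,u)=L(t,y,u)\,x_o, \tag{3.1}$$

in the admissible class $\Omega$ of all solutions on $[0,1]$ with $y(0)=0$. Call $L$ *regular* if it is $C^\infty$ on $[0,1]\times Y\times Y$, $L_{uu}$ is positive definite, and $L/|u|\to\infty$ as $|u|\to\infty$, uniformly for bounded $(t,y)$.

**Theorem 2.** *Let $n\ge1$, and let $m:(0,\eta_o]\to R$ be nonincreasing and such that the integral in (0.5) converges. There is a regular $L$ for which problem (3.1) has no optimal solution, although it satisfies Assumption 1 and, for all small $\eta$, (0.3) and (2.1).*

**Theorem 3.** *Let $n\ge2$. Let $\alpha=1/3$ if $n\le5$, and $1-4/n<\alpha<1$ if $n\ge6$. There are a constant $A$ and a regular $L$ for which problem (3.1) has no optimal solution, although it satisfies Assumption 1 and, for all small $\eta$, (0.3) and (0.4) with*

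$$m(\eta)=\kappa_n\log\frac1\eta+A\Big(\log\frac1\eta\Big)^\alpha.$$

Both theorems rest on a converse to Proposition 3 for smooth pairs.

**Proposition 4.** *For each smooth pair there are $K>0$ and a regular $L$ such that (3.1) satisfies Assumption 1 and (0.3) with*

$$\int_0^1\psi_{d,\eta}\,dt=F(d,\eta)+\eta K,$$

*while $\int_0^1L(t,y,\dot y)\,dt$ is unbounded below on the Lipschitz arcs with $y(0)=0$.*

**Proof.** Fix a convex $\chi\in C^\infty(R)$ with $(\xi-1)_+\le\chi(\xi)\le\xi_+$. Write $[y]=(1+|y|^2)^{1/2}$, and define

$$H(t,y,p)=\frac{|p|^2}2+[y]\left(K+\chi\Big(\frac{\langle p,\dot w(t)\rangle-\lambda(t)}{|w(t)|}\Big)\right),\qquad L(t,y,u)=\max_p\big(\langle p,u\rangle-H(t,y,p)\big). \tag{3.2}$$

At $t=0$ the term containing $\chi$ is taken to be zero. For bounded $p$ it vanishes for all small $t$, because $|\dot w|\le1$ and $\lambda(t)\to\infty$. Thus $H$ is $C^\infty$ up to $t=0$.

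Since $H_{pp}\ge\mathrm{Id}$, the map $H_p(t,y,\cdot)$ is a diffeomorphism of $Y$. Therefore $L$ is $C^\infty$, and $L_{uu}=H_{pp}^{-1}$ is positive definite. As $H$ is bounded on bounded sets, $L$ is superlinear, uniformly for bounded $(t,y)$. So $L$ is regular.

The sets $Q(t,y)$ are convex because $L$ is convex in $u$ and $x_o\in C$. The graph of $Q$ is closed by continuity. For any $d\in Y$ and $\eta>0$,

$$\langle d,u\rangle-\eta L(t,y,u)\le\eta H(t,y,d/\eta),$$

which gives the last part of Assumption 1. For $d\in S$ the right-hand side is at most $1/(2\eta)+(1+|y|)\psi_{d,\eta}(t)$, where

$$\psi_{d,\eta}=\eta K+\frac{(\langle d,\dot w\rangle-\eta\lambda)_+}{|w|}.$$

This function extends continuously to $[0,1]$ and has the required integral.

Finally take $y=Rw(t)$ with $R>0$. Since $\chi\ge0$ and $\chi(\xi)\ge\xi-1$,

$$H(t,Rw,p)\ge KR|w|+\langle p,R\dot w\rangle-R\lambda-R|w|\quad\text{for all }p.$$

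Hence

$$\int_0^1L(t,Rw,R\dot w)\,dt\le R\Big(\int_0^1\lambda\,dt-(K-1)\int_0^1|w|\,dt\Big).$$

Choose $K$ so that the bracket is negative, and let $R\to\infty$. ∎

**Proof of Theorems 2 and 3.** For Theorem 2, take the pair given by $3^\circ$ for the function $m-1$. For Theorem 3, take the pair given by $4^\circ$ and increase $A$ by $1$. Apply Proposition 4. The stated bounds hold once $\eta$ is small enough, since then $\eta K\le1$.

All costs are real multiples of $x_o$, and the coefficients are unbounded below. As $x_o\in C\setminus\{0\}$, no point of $I(\Omega)$ is minimal. ∎

**Remark 1.** The free end point matters. Let $n\ge2$, and suppose that both ends of every trajectory of $\Omega$ lie in a fixed ball. Then, for nonincreasing $m$, the exact test for (2.1) is (0.5) with $2\kappa_n$ in place of $\kappa_n$.

For sufficiency, note that the limit $w$ in Proposition 3 now vanishes at both ends of $J_o$. It yields two pairs, one on each side of $t_1$, with $\bar F_1+\bar F_2\le m$. By $1^\circ$ and the Schwarz inequality, $\int_0^{\eta_o}\eta^{-2}\exp(-m/(2\kappa_n))\,d\eta$ is then finite.

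Conversely, suppose this integral is finite. Take $\lambda$ from (1.14) with $\mu=(m-1)/(2\kappa_n)$. On $[0,2]$ use the arc $w(t)=\frac12t(2-t)e$ and the function $\lambda(t)+\lambda(2-t)$. Since $|\dot w|/|w|\le1/\min(t,2-t)$, the integral (1.1) over $[0,2]$ is at most $|\langle d,e\rangle|\,\mu(\eta)$ for small $\eta$. The mean of this bound is $m-1$. The proof of Proposition 4 then gives a problem with $y(0)=y(2)=0$ and no optimal solution.

**Example.** Let $n=1$ and $X=R$ with the usual order. In (3.2) take $K>0$ and

$$w(t)=t,\qquad\lambda(t)=\frac1{t\,(1+\log(1/t))^{\beta}},\qquad\beta>0.$$

Only the last step of Proposition 4 used the integrability of $\lambda$, so Assumption 1 and (0.3) hold for every $\beta$. With $t=e^{-\xi}$, the inequality $\eta\lambda<1$ forces $\xi\le s+\beta\log s+O(1)$. Hence (0.4) holds with

$$m(\eta)=s+\beta\log s+O(1).$$

If $\beta\le1$, Theorem 1 shows that $\int_0^1L\,dt$ attains its minimum subject to $y(0)=0$, for every $K$. If $\beta>1$, then $\lambda$ is integrable, and for large $K$ the infimum is $-\infty$.

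Neither of Olech's conditions applies to any member of this family. Condition (A) fails because $L(t,y,0)=-K[y]$. As for (B), dividing (0.3) by $|y|$ and letting $|y|\to\infty$ shows that every possible choice of $\psi_{1,\eta}$ is at least $(1-\eta\lambda)_+/t-\eta$. The integral of this function tends to infinity as $\eta\to0$.
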